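# Sharp Smoothness Exponents for a Descent Modified HS Conjugate Gradient Method with the Armijo Line Search

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how far the Lipschitz assumption on the gradient can be relaxed for the descent modified HS method of Chen, Zhang, Ye and Chen. The level set is assumed bounded, and the method is restarted if its denominator vanishes. We construct a uniformly convex function of two variables, whose gradient has modulus of continuity $\omega(r)=O((\log\frac1r)^{-1/2})$, on which the method with the standard Armijo line search converges to a nonstationary point. The exponent is sharp: the method converges for convex functions whenever $\int_0^1\omega(r)^2\,dr/r<\infty$. For general functions with $\nu$-Hölder gradient, the truncated method with this line search guarantees $\liminf\|g_k\|=0$ if and only if $\nu\ge1/2$. More precisely, if $\omega(r)^2/r$ is nonincreasing and $\omega(r)=o(r^{1/3})$, the necessary and sufficient condition is $\int_0^1dr/\omega(r)^2=\infty$. With the Wolfe line search, continuity of the gradient suffices in both settings. The results also cover the Hager-Zhang and Dai-Kou parameters, with the same truncation.

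**Keywords:** HS method, Armijo line search, global convergence, modulus of continuity, counterexample

**AMS subject classification:** 90C30, 90C25, 65K05

## 1. Introduction

We are concerned with the problem

$$\min f(x),\quad x\in\mathbb R^n,$$

where $f$ is continuously differentiable with gradient $g$. A conjugate gradient method generates

$$x_{k+1}=x_k+\alpha_kd_k,\qquad d_0=-g_0,\qquad d_{k+1}=-g_{k+1}+\beta_kd_k. \tag{1.1}$$

Let $y_k=g_{k+1}-g_k$. Several modifications of the Hestenes-Stiefel (HS) parameter have the form

$$\beta_k=\frac{g_{k+1}^Ty_k}{d_k^Ty_k}-\theta\frac{\|y_k\|^2\,g_{k+1}^Td_k}{(d_k^Ty_k)^2}-\lambda\frac{g_{k+1}^Td_k}{\|d_k\|^2},\qquad \theta>\tfrac12,\quad \theta+\lambda>0. \tag{1.2}$$

Hager and Zhang [7] use $(\theta,\lambda)=(2,0)$, and the preferred choice of Dai and Kou [5] is $(1,0)$. For general functions, Dai and Kou introduced the truncation

$$\beta_k^+=\max\Big\{\beta_k,\ \eta\frac{g_{k+1}^Td_k}{\|d_k\|^2}\Big\},\qquad 0\le\eta<1. \tag{1.3}$$

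We call (1.1) with (1.2) the *modified HS method*, and (1.1) with (1.3) the *modified HS+ method*. In both we put $d_{k+1}=-g_{k+1}$ if $d_k^Ty_k=0$.

Given $\delta,\rho\in(0,1)$, the standard Armijo line search takes the largest $\alpha_k\in\{1,\rho,\rho^2,\dots\}$ with

$$f(x_k+\alpha_kd_k)\le f(x_k)+\delta\alpha_kg_k^Td_k. \tag{1.4}$$

The Wolfe line search takes any $\alpha_k>0$ satisfying (1.4) and $g_{k+1}^Td_k\ge\sigma g_k^Td_k$, where $\delta<\sigma<1$.

Recently, Chen, Zhang, Ye and Chen [4] arrived at $(\theta,\lambda)=(2,1)$ by approximating the Perry-type direction of [11]. (The exact solution of their least-squares problem is $(2,-1)$, which (1.2) also covers.) They assume a bounded level set and a Lipschitz gradient. They prove convergence of the modified HS method with the Armijo line search for uniformly convex functions, and of the modified HS+ method with the Wolfe line search for general functions.

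The analyses in [5, 6, 7] also assume a Lipschitz gradient. Other authors have obtained further convergence results by changing the method. Zhang and Zhou [12] treat nonconvex functions with the Armijo line search by safeguarding the Hager-Zhang update. Li, Ni and Zhang [8] design a new parameter for non-Lipschitz gradients. Steepest descent with the Armijo line search needs only a continuous gradient [2, Section 1.2]. Since (1.2) gives sufficient descent for every line search, one might expect the same of it, at least for uniformly convex functions.

We show that this is false, and we find the critical exponents. Let $\omega$ be a modulus of continuity of $g$, and let the level set be bounded. For the Armijo line search and all admissible $\theta,\lambda,\eta,\delta,\rho$, we prove the following.

* **Convex functions.** Both methods give $g_k\to0$ if $\int_0^1\omega(r)^2\,dr/r<\infty$. Both can converge to a nonstationary point of a uniformly convex function with $\omega(r)=O((\log\frac1r)^{-1/2})$.
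* **General functions.** Both methods can converge to a nonstationary point whenever $\int_0^1dr/\omega(r)^2<\infty$. If this integral diverges, $\omega(r)^2/r$ is nonincreasing and $\omega(r)=o(r^{1/3})$, then the modified HS+ method gives $\liminf\|g_k\|=0$.

With the Wolfe line search, both convergence statements hold without any condition on $\omega$.

As in Powell's example [10], we prescribe the iterates first and build the function afterwards. Convex counterexamples for other methods can be found in [3, 9]. In our examples the method starts from $d_0=-g_0$, and every step is the one selected by backtracking.

Section 2 rewrites the search direction, and Section 3 proves the convergence theorems. Section 4 contains the counterexamples, and Section 5 concludes.

## 2. The descent modified HS direction

We assume that $g_k\neq0$ for all $k$, and write

$$u_k=\frac{d_k}{\|d_k\|},\qquad \ell_k=\|x_{k+1}-x_k\|,\qquad \varphi_k=-g_k^Tu_k,\qquad \kappa=\theta+\lambda.$$

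Thus $\varphi_k$ is the rate of descent per unit length, and (1.4) reads $f(x_{k+1})\le f(x_k)-\delta\varphi_k\ell_k$. Decompose

$$g_{k+1}=a_ku_k+v_k,\qquad y_k=p_ku_k+z_k,\qquad v_k,z_k\perp u_k,$$

so that $a_k=p_k-\varphi_k$. If $p_k\ne0$, substitution in (1.2) gives

$$d_{k+1}=D_ku_k-v_k,\qquad D_k=\frac{v_k^Tz_k}{p_k}-\Big(\theta\frac{\|z_k\|^2}{p_k^2}+\kappa\Big)a_k, \tag{2.1}$$

and $\beta_k\|d_k\|=D_k+a_k$. The truncation (1.3) replaces $D_k$ by $\max\{D_k,-(1-\eta)a_k\}$.

The next lemma is the sufficient descent property of [4, 5, 7].

**Lemma 2.1.** *Both methods satisfy $-g_k^Td_k\ge c_0\|g_k\|^2$, where $c_0=\min\{1-\frac1{4\theta},\kappa,1-\eta\}$.*

*Proof.* The claim is clear when $d_k=-g_k$. By (2.1) and Young's inequality,

$$-g_{k+1}^Td_{k+1}=\|v_k\|^2-a_kD_k\ge\Big(1-\frac1{4\theta}\Big)\|v_k\|^2+\kappa a_k^2 .$$

If the truncation is active, the left side equals $\|v_k\|^2+(1-\eta)a_k^2$. □

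## 3. Convergence analysis

A *modulus* is a continuous nondecreasing function $\omega$ on $[0,\infty)$ such that $\omega(0)=0$, $\omega(r)>0$ for $r>0$, and $\omega(r)/r$ is nonincreasing. Such a function is subadditive. The letters $c$ and $C$ denote positive constants, independent of the iteration indices, which may change from line to line.

**Assumption 3.1:**

(1) $f\in C^1(\mathbb R^n)$, and $\Theta=\{x:f(x)\le f(x_0)\}$ is bounded.

(2) There are a modulus $\omega$, a constant $L$ and a neighbourhood $\mathcal N$ of $\Theta$ such that

$$\|g(x)-g(x')\|\le L\,\omega(\|x-x'\|),\quad\forall x,x'\in\mathcal N.$$

Let $B$ be the diameter of $\Theta$ and let $\gamma=\max_\Theta\|g\|$. We shall derive contradictions from the hypothesis

$$\|g_k\|\ge\epsilon>0\quad\text{for all }k. \tag{3.1}$$

**Lemma 3.1.** *Suppose that Assumption 3.1(1) and (3.1) hold. For either method and either line search,*

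$$\sum_k\varphi_k\ell_k<\infty,\qquad\varphi_k\to0,\qquad\|d_k\|\to\infty.$$

*For the Armijo line search, $\alpha_k<1$ for large $k$. If Assumption 3.1(2) also holds, then $\varphi_k\le C\omega(\ell_k)$ for large $k$.*

*Proof.* The series converges by (1.4). Since $\varphi_k\ell_k\ge c_0\epsilon^2\alpha_k$, we have $\alpha_k\to0$.

In the Armijo case the stepsize $\alpha_k/\rho$ is therefore rejected for large $k$. The mean value theorem gives a point $x_k'$ with

$$\|x_k'-x_k\|\le\ell_k/\rho,\qquad(1-\delta)\varphi_k\le\|g(x_k')-g_k\|. \tag{3.2}$$

In the Wolfe case (3.2) holds with $x_k'=x_{k+1}$ and with $\sigma$ in place of $\delta$.

If $\varphi_k\ge c$ along a subsequence, then $\ell_k\to0$ along it. This contradicts (3.2), because $g$ is uniformly continuous on bounded sets. Hence $\varphi_k\to0$. Lemma 2.1 gives

$$\varphi_k\|d_k\|\ge c_0\epsilon^2, \tag{3.3}$$

so $\|d_k\|\to\infty$. The last assertion follows from (3.2) when $\ell_k$ is small enough to force $x_k'\in\mathcal N$, and from $\varphi_k\le\gamma$ otherwise. □

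The following lemma is the key to both theorems. Under (3.1), a step that does not reverse the direction reduces $\varphi_k$ by a relative amount at most $C\|y_k\|^2$, and any turning of the direction counts against this reduction.

**Lemma 3.2.** *Suppose that Assumption 3.1(1) and (3.1) hold. For either method and either line search, (2.1) holds for large $k$, and $D_k>0$ for large $k$ in the modified HS+ method. Moreover:*

*(i) If $k$ is large and $D_k>0$, then $\|u_{k+1}-u_k\|\le C\varphi_{k+1}$ and*

$$\varphi_{k+1}\ge(1-C\|y_k\|^2)\varphi_k+c\|u_{k+1}-u_k\|. \tag{3.4}$$

*(ii) For each $\tau\in(0,1)$ there is $Y_\tau>0$ such that, for large $k$, the inequalities $p_k\ge\tau\varphi_k$ and $\|y_k\|\le Y_\tau$ imply $\varphi_{k+1}\ge2\varphi_k$.*

*(iii) There is $\tau_0\in(0,1)$ such that, for large $k$, the inequalities $D_k<0$ and $p_k\le\tau_0\varphi_k$ imply $\varphi_{k+1}\ge(1+c)\varphi_k$.*

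*Proof.* A restart or an active truncation gives $\|d_{k+1}\|\le\gamma$, so neither occurs for large $k$. Hence (2.1) holds and $|D_k|\to\infty$. In the modified HS+ method we then have $D_k\ge-\gamma$, so $D_k>0$ eventually.

We drop the index $k$. Let $\psi=\arctan(\|v\|/|D|)$. Then $\psi\to0$ and

$$\varphi_{k+1}=-\operatorname{sgn}(D)\,a\cos\psi+\|v\|\sin\psi. \tag{3.5}$$

Thus $a\to0$, and $\|v\|\ge3\epsilon/4$ for large $k$.

(i) By (3.3),

$$\|u_{k+1}-u_k\|\le\psi\le2\gamma/\|d_{k+1}\|\le C\varphi_{k+1}.$$

By (3.5), for large $k$,

$$\varphi_{k+1}\ge\varphi-p+\epsilon\psi/2. \tag{3.6}$$

This proves (3.4) if $p<0$. If $p>0$, then $-a<\varphi$, and so

$$\frac{\epsilon}{2\psi}\le D\le\frac{\gamma\|y\|}{p}+\frac{\theta\|y\|^2\varphi}{p^2}+\kappa\varphi .$$

For large $k$, one of the first two terms on the right is at least $\epsilon/(8\psi)$. Therefore, for some constant $C_1$,

$$p\le C_1\|y\|\big(\psi+\sqrt{\varphi\psi}\big)\le\Big(C_1\|y\|+\frac\epsilon8\Big)\psi+C\varphi\|y\|^2.$$

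If $C_1\|y\|\le\epsilon/8$, this and (3.6) give (3.4). Otherwise (3.4) follows from $\|u_{k+1}-u_k\|\le C\varphi_{k+1}$, provided that the constant $C$ in (3.4) is at least $(8C_1/\epsilon)^2$.

(ii) Both $\varphi$ and $|a|$ are at most $p/\tau$. By (3.3) and (2.1),

$$c_0\epsilon^2\frac{\varphi}{\varphi_{k+1}}\le\varphi(|D|+\gamma)\le\frac{\gamma\|y\|}\tau+\frac{\theta\|y\|^2}{\tau^2}+(\kappa+1)\gamma\varphi .$$

The right side is at most $c_0\epsilon^2/2$ when $\|y\|$ and $\varphi$ are small.

(iii) Choose $\tau_0$ with $(4\theta-1)(1-\tau_0)>1$. We have $a\le-(1-\tau_0)\varphi<0$. With $t=\|z\|/|p|$, (2.1) gives

$$|D|\le\|v\|t-\theta|a|t^2\le\frac{\|v\|^2}{4\theta|a|}.$$

By (3.5),

$$\varphi_{k+1}=\Big(a+\frac{\|v\|^2}{|D|}\Big)\cos\psi\ge(4\theta-1)(1-\tau_0)\varphi\cos\psi .$$

Since $\psi\to0$, the assertion follows. □

### 3.1 Global convergence for convex functions

**Theorem 3.1.** *Let $f$ be convex and satisfy Assumption 3.1(1). Let $\{x_k\}$ be generated by the modified HS or HS+ method. Then $\lim_{k\to\infty}\|g_k\|=0$ in each of the following cases.*

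*(a) The Wolfe line search is used.*

*(b) The Armijo line search is used, and Assumption 3.1(2) holds with*

$$\int_0^1\frac{\omega(r)^2}{r}\,dr<\infty. \tag{3.7}$$

*Proof.* If $\liminf\|g_k\|=0$, then convexity and monotonicity give $f(x_k)\to\min f$. All limit points are then minimizers, so $g_k\to0$. It thus suffices to refute (3.1).

We have

$$0\le f(x_{k+1})-f(x_k)-g_k^T(x_{k+1}-x_k)\le\varphi_k\ell_k\to0.$$

So if $(x,x')$ is a limit point of $(x_k,x_{k+1})$, then $x'$ minimizes $f(\cdot)-g(x)^T(\cdot)$, and $g(x')=g(x)$. Hence $y_k\to0$.

In case (a), $p_k\ge(1-\sigma)\varphi_k$. Lemma 3.2(ii) then contradicts $\varphi_k\to0$.

In case (b), let $m=\lceil2/\rho\rceil$, and let $\tau\in(0,\tau_0]$ be a small constant to be fixed below. Call $k$ *quiet* if

$$p_k\le\tau\varphi_k\quad\text{and}\quad\|u_{k+1}-u_k\|\le\tau\varphi_k .$$

Lemma 3.2 and $y_k\to0$ show that, for some $c_*>0$ and all large $k$,

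$$\varphi_{k+1}\ge\begin{cases}(1-C\|y_k\|^2)\varphi_k,&k\text{ quiet},\\(1+c_*)\varphi_k,&\text{otherwise.}\end{cases} \tag{3.8}$$

Indeed, a large quiet index has $D_k>0$, so (i) applies. For the other indices, use (ii) if $p_k>\tau\varphi_k$. If $p_k\le\tau\varphi_k$, use (iii) or (i) according to the sign of $D_k$.

We claim that if $k$ is large, $i\le m$, and $k,\dots,k+i$ are quiet, then

$$S:=\ell_k+\dots+\ell_{k+i}<\ell_k/\rho. \tag{3.9}$$

Convexity gives $p_j\ge0$, and $\varphi_{j+1}=\varphi_j-p_j-g_{j+1}^T(u_{j+1}-u_j)$. Thus $|\varphi_{j+1}-\varphi_j|\le(1+\gamma)\tau\varphi_j$ for quiet $j$. For small $\tau$ and $k\le j\le k+i$ it follows that

$$\varphi_j-p_j\ge(1-C_2\tau)\varphi_k,\qquad\|u_j-u_k\|\le C_2\tau\varphi_k,$$

where $C_2$ depends only on $m$ and $\gamma$. By convexity, $f(x_{j+1})-f(x_j)\le-(\varphi_j-p_j)\ell_j$. Also, $\|x_k+Su_k-x_{k+i+1}\|\le C_2\tau\varphi_kS$.

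Let $\Lambda$ be a Lipschitz constant of $f$ on the set of points within distance $(m+1)B$ of $\Theta$. Then

$$f(x_k+Su_k)\le f(x_k)-\big(1-(1+\Lambda)C_2\tau\big)\varphi_kS .$$

Fix $\tau$ so small that $(1+\Lambda)C_2\tau\le1-\delta$. By convexity, every step of length at most $S$ along $u_k$ then satisfies (1.4). The step of length $\ell_k/\rho$ was rejected, which proves (3.9).

Consider a run of consecutive quiet indices that starts at a large index $k$. Let $j$ belong to the run. By (3.9), the next $m$ steps, as far as they lie in the run, have length at most $\ell_j/\rho$. If all $m$ lie in the run, one of them has length at most $\ell_j/2$. Iterating this gives $\ell_{k+i}\le B\rho^{-1}2^{-\lfloor i/m\rfloor}$ throughout the run. Hence

$$\sum_{j\text{ in the run}}\|y_j\|^2\le\sum_{i=0}^\infty\min\Big\{\sup_{j\ge k}\|y_j\|^2,\ L^2\omega\big(B\rho^{-1}2^{-\lfloor i/m\rfloor}\big)^2\Big\}.$$

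By (3.7) and dominated convergence, the right side tends to $0$ as $k\to\infty$.

So, by (3.8), the steps of a late run, finite or infinite, never reduce $\varphi$ below $(1+c_*)^{-1}$ times its value at the start of the run. Each late index that is not quiet multiplies $\varphi$ by at least $1+c_*$. Thus $\varphi_k$ is bounded away from zero, contrary to Lemma 3.1. □

### 3.2 Global convergence for general functions

The next lemma adapts an idea of Gilbert and Nocedal [6]: a path that hardly turns cannot be long and remain in $\Theta$.

**Lemma 3.3.** *Suppose that Assumption 3.1(1) holds, $\varphi_k\to0$, $e_k\to0$, and for large $k$,*

$$\varphi_{k+1}\ge\varphi_k+c\|u_{k+1}-u_k\|-e_k\ell_k .$$

*Then $\sum_k\ell_k<\infty$.*

*Proof.* Take $K$ such that the inequality holds and $\varphi_k,e_k\le c/(2+4B)$ for $k\ge K$. Suppose that there is a first index $N$ with $\sum_{k=K}^N\ell_k>2B$. For $K\le j\le N$, summation gives

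$$c\|u_j-u_K\|\le\varphi_j+\sum_{k=K}^{j-1}e_k\ell_k\le\frac c2 .$$

Then $u_K^T(x_{N+1}-x_K)\ge\frac12\sum_{k=K}^N\ell_k>B$, which is impossible. □

**Theorem 3.2.** *Let Assumption 3.1(1) hold, and let $\{x_k\}$ be generated by the modified HS+ method. Then $\liminf_{k\to\infty}\|g_k\|=0$ in each of the following cases.*

*(a) The Wolfe line search is used.*

*(b) The Armijo line search is used, and Assumption 3.1(2) holds with*

$$\omega(r)^2/r\ \text{ nonincreasing near }0,\qquad\omega(r)=o(r^{1/3})\ \text{ as }r\to0, \tag{3.10}$$

*and*

$$\int_0^1\frac{dr}{\omega(r)^2}=\infty. \tag{3.11}$$

*Proof.* Suppose that (3.1) holds. Then Lemma 3.2(i) applies to all large $k$.

(a) By uniform continuity and Lemma 3.2(ii) with $\tau=1-\sigma$, there is $\bar\ell>0$ such that $\ell_k\le\bar\ell$ implies $\varphi_{k+1}\ge2\varphi_k$ for large $k$. Whether or not $\ell_k\le\bar\ell$, we obtain

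$$\varphi_{k+1}\ge\varphi_k+\tfrac12\varphi_{k+1}-(\varphi_k/\bar\ell)\,\ell_k .$$

Since $\varphi_{k+1}\ge c\|u_{k+1}-u_k\|$, Lemma 3.3 gives $\ell_k\to0$. Then $\varphi_{k+1}\ge2\varphi_k$ for all large $k$, contrary to $\varphi_k\to0$.

(b) By (3.4), the inequality of Lemma 3.3 holds with $e_k=C\varphi_k\omega(\ell_k)^2/\ell_k$. For every $r_0>0$, Lemma 3.1 gives, for large $k$,

$$e_k\le C\sup_{0<r\le r_0}\frac{\omega(r)^3}{r}+C\varphi_k\frac{\omega(B)^2}{r_0}.$$

So $e_k\to0$ by (3.10), and $\sum\ell_k<\infty$.

Let $t_k$ be a fixed positive multiple of $\varphi_k$ such that $t_k\le\omega(\ell_k)$ for large $k$. For small $t>0$ put $r(t)=\min\{r:\omega(r)\ge t\}$. If $k$ is large and $t\le t_k$, then $r(t)\le\ell_k$, and (3.10) gives $r(t)/t^2\le\ell_k/\omega(\ell_k)^2$. Whenever $t_{k+1}<t_k$, (3.4) therefore yields

$$\int_{t_{k+1}}^{t_k}\frac{r(t)}{t^3}\,dt\le\frac{\ell_k}{\omega(\ell_k)^2}\log\frac{t_k}{t_{k+1}}\le C\ell_k .$$

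Since $t_k\to0$, these intervals cover some $(0,\bar t\,]$. Hence $\int_0^{\bar t}r(t)t^{-3}dt<\infty$. But $r(t)$ is the measure of $\{r\ge0:\omega(r)<t\}$, so Tonelli's theorem and (3.11) give

$$\int_0^{\bar t}\frac{r(t)}{t^3}\,dt=\frac12\int_0^{r(\bar t)}\Big(\frac1{\omega(r)^2}-\frac1{\bar t^{\,2}}\Big)dr=\infty .$$

This contradiction proves the theorem. □

## 4. Counterexamples

Throughout this section, $\theta,\lambda,\eta,\delta,\rho$ are arbitrary admissible constants. Points of the plane are written $x=(\xi,\zeta)$, with $x_k=(\xi_k,\zeta_k)$ and $g_k=(g_{k,1},g_{k,2})$.

We first show that the relative loss of order $\|y_k\|^2$ in (3.4) can occur at every step, with prescribed step lengths. In the lemma, $w_k$ is the size of the change of the gradient perpendicular to $d_k$.

**Lemma 4.1.** *There are $c_1\in(0,1)$ and $\bar w\in(0,\frac18]$, depending only on $\theta,\lambda,\rho$, with the following property. For $k\ge1$ let $\ell_k\in(0,1]$ and $w_k\in(0,\bar w]$ satisfy $\sum\ell_k<\infty$ and $w_{k+1}\ge\frac34w_k$. Let $\bar\varphi\in(0,\frac18]$. Then there are vectors $x_k,g_k,d_k\in\mathbb R^2$, $k\ge0$, such that:*

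*(i) The relations (1.1) and (1.2) hold, with $d_k^Ty_k>0$ and $\beta_k^+=\beta_k>0$. Here $\alpha_0=1$, every $\alpha_k$ lies in $\{1,\rho,\rho^2,\dots\}$, and $\|x_{k+1}-x_k\|=\ell_k$ for $k\ge1$.*

*(ii) $\bar\varphi\ge\varphi_0>\varphi_1>0$, and $\frac12\varphi_k\le\varphi_{k+1}\le(1-c_1w_k^2)\varphi_k$ for $k\ge1$.*

*(iii) $x_k\to0$ and $u_k=(\cos\vartheta_k,\sin\vartheta_k)$, where $\frac14\ge\vartheta_0>\vartheta_1>\dots>0$. For $k\ge1$,*

$$\vartheta_k\le\varphi_k,\qquad|g_{k,1}|\le3\varphi_k,\qquad|g_{k,2}-1|\le2w_k+\varphi_k .$$

*(iv) $-g_k^Tu_i\ge\varphi_i$ for $i\ge k$, and $-g_k^Tu_i\le\varphi_{i+1}$ for $i<k$.*

*Proof.* Let $n_k$ be $u_k$ rotated counterclockwise by $\pi/2$, and write $g_k=-\varphi_ku_k+b_kn_k$. We shall maintain $|b_k-1|\le2w_k$ for $k\ge1$. Each $u_{k+1}$ will be a clockwise rotation of $u_k$ by an angle $\psi_k>0$.

*The first step.* Take a unit vector $u_0$, and put $g_0=-\varphi_0u_0$, $\ell_0=\varphi_0$ and $g_1=n_0$. Then $a_0=0$, $p_0=\varphi_0$ and $d_1=\varphi_0^{-1}u_0-n_0$. Hence

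$$\psi_0=\arctan\varphi_0,\qquad\varphi_1=\varphi_0\cos\psi_0,\qquad b_1=\cos\psi_0 .$$

Choose $\varphi_0\le\bar\varphi$ so small that $|b_1-1|\le2w_1$, and such that $\ell_1/\|d_1\|$ is a power of $\rho$. This is possible because $\|d_1\|=(1+\varphi_0^{-2})^{1/2}$.

*The step from $k\ge1$ to $k+1$.* Write $\varphi=\varphi_k$ and $w=w_k$. Choose the sign in $b'=b_k\pm w$ so that $|b'-1|\le w$. For a parameter $t\in[\sqrt\rho/16,1/8]$, put

$$p=t\varphi w^2,\qquad g_{k+1}=-(\varphi-p)u_k+b'n_k .$$

By (2.1),

$$D_k=\pm\frac{b'w}{p}+\Big(\frac{\theta w^2}{p^2}+\kappa\Big)(\varphi-p)=\frac{\theta}{t^2\varphi w^2}\big(1+O(w)\big),$$

where the implied constant depends only on $\theta$ and $\lambda$. The same estimate holds for $\|d_{k+1}\|=(D_k^2+b'^2)^{1/2}$.

As $t$ runs over its interval, $t^2$ changes by the factor $4/\rho$. So, for small $\bar w$, the values of $\|d_{k+1}\|$ fill an interval in $(1,\infty)$ whose endpoints have ratio greater than $1/\rho$. We choose $t$ such that $\ell_{k+1}/\|d_{k+1}\|$ is a power of $\rho$. Since $a_k<0<D_k+a_k$, we have $\beta_k^+=\beta_k>0$.

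Next,

$$0<\psi_k\le b'/D_k=(1+O(w))\,tp/\theta,$$

and $t/\theta<1/4$. Thus $\psi_k$ and $b'\psi_k$ are at most $p/3$ for small $\bar w$. From $\varphi_{k+1}=(\varphi-p)\cos\psi_k+b'\sin\psi_k$ we get $\varphi_{k+1}\ge\varphi/2$ and

$$\varphi_k-\varphi_{k+1}\ge\tfrac23p\ge\psi_k. \tag{4.1}$$

This proves (ii) with $c_1=\sqrt\rho/24$. Also $|b_{k+1}-b'|\le\|g_{k+1}\|\psi_k\le w/2$. Hence $|b_{k+1}-1|\le\frac32w_k\le2w_{k+1}$, which closes the induction.

*The limit.* Put $\vartheta_k=\sum_{j\ge k}\psi_j$. By (4.1), $\vartheta_k\le\varphi_k$ for $k\ge1$, and so $\vartheta_0\le2\varphi_0$. Rotate the plane so that $u_k=(\cos\vartheta_k,\sin\vartheta_k)$, and put $x_k=-\sum_{j\ge k}\ell_ju_j$. This gives (i) and (iii).

For (iv), let $\Delta=\vartheta_k-\vartheta_i$, so that $-g_k^Tu_i=\varphi_k\cos\Delta+b_k\sin\Delta$. The case $i=k$ is trivial.

* If $i<k$, then $\Delta<0$, and the expression is at most $\varphi_k\le\varphi_{i+1}$.
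* If $i>k\ge1$, it is at least $\varphi_k\ge\varphi_i$, because $b_k\ge\frac34\ge\varphi_k\tan(\Delta/2)$.
* If $i>k=0$, it equals $\varphi_0\cos(\psi_0+\vartheta_1-\vartheta_i)$. This is at least $\varphi_1-(\vartheta_1-\vartheta_i)\ge\varphi_i$ by (4.1). □

It remains to find a function that has these gradients, accepts these steps and rejects all longer trial steps.

### 4.1 A uniformly convex counterexample

Let $\omega_*(r)=(\log(e+1/r))^{-1/2}$, which is a modulus.

**Theorem 4.1.** *There are a uniformly convex function $f$ on $\mathbb R^2$ and a point $x_0$, satisfying Assumption 3.1 with $\omega=\omega_*$, such that the modified HS and HS+ methods with the Armijo line search generate the same sequence, and*

$$x_k\to0,\qquad g(0)=(0,1).$$

*Proof.* Apply Lemma 4.1 with

$$q=\frac{1-\rho}8,\qquad\ell_k=q^k,\qquad w_k=\min\{\bar w,(c_1k)^{-1/2}\},\qquad\bar\varphi=\tfrac18 .$$

By (ii), $c2^{-k}\le\varphi_k\le C/k$ for $k\ge1$. By (iii), $\|g_k-(0,1)\|\le C(k+1)^{-1/2}$.

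*Step 1: the data are uniformly convex.* Define

$$f_k=\sum_{i\ge k}\ell_i\hat\varphi_i,\qquad\hat\varphi_i=\delta\varphi_i+(1-\delta)\varphi_{i+1}.$$

Let $j\ne k$ and $m=\min\{j,k\}$. Then

$$f_j-f_k-g_k^T(x_j-x_k)=\begin{cases}\sum_{i=k}^{j-1}\ell_i(-g_k^Tu_i-\hat\varphi_i),&j>k,\\[2pt]\sum_{i=j}^{k-1}\ell_i(\hat\varphi_i+g_k^Tu_i),&j<k.\end{cases}$$

By (iv), the $i$th term is at least $\delta(1-\delta)\ell_i(\varphi_i-\varphi_{i+1})>0$. By (ii) and $q<1/8$, we have $\varphi_m-\varphi_{m+1}\ge c2^{-m}/(m+1)\ge cq^m$. So the sum is at least $cq^{2m}$.

Put $F_k=f_k-\frac\mu2\|x_k\|^2$ and $G_k=g_k-\mu x_k$. Since $\|x_j-x_k\|\le2q^m$, for small $\mu>0$ there are $c_2,C_3>0$ such that

$$F_j-F_k-G_k^T(x_j-x_k)\ge c_2q^{2m},\qquad\|G_j-G_k\|\le\frac{C_3}{\sqrt{m+1}}. \tag{4.2}$$

*Step 2: interpolation.* We use the convex envelope construction of Azagra, Le Gruyer and Mudarra [1], and include the details. Let $\Phi(r)=\int_0^r\omega_*(t)\,dt$, so that $\Phi(r)\ge r\omega_*(r)/2$. Put

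$$T_k(x)=F_k+G_k^T(x-x_k),\qquad U_k(x)=T_k(x)+M\Phi(\|x-x_k\|).$$

For $j\ne k$ and $r=\|x-x_k\|$, (4.2) gives

$$U_k(x)-T_j(x)\ge c_2q^{2m}-\frac{C_3r}{\sqrt{m+1}}+\frac M2r\omega_*(r).$$

This is nonnegative if $r\le c_2q^{2m}/C_3$. For larger $r$ we have $\omega_*(r)\ge c/\sqrt{m+1}$. So one large constant $M$ ensures $T_j\le U_k$ for all $j$ and $k$.

Let $F$ be the convex envelope of $\inf_kU_k$. Then $T_k\le F\le U_k$, so $F(x_k)=F_k$ and $\nabla F(x_k)=G_k$.

We now check the smoothness of $F$. The gradient of $\Phi(\|x\|)$ is $\omega_*(\|x\|)x/\|x\|$. If $\|x\|\ge\|x'\|>0$ and $r=\|x-x'\|$, its values at $x$ and $x'$ differ by at most

$$\omega_*(r)+\omega_*(\|x'\|)\min\{2,r/\|x'\|\}\le3\omega_*(r).$$

Hence every $U=U_k$ satisfies

$$U(x+h)+U(x-h)-2U(x)\le6M\|h\|\omega_*(\|h\|).$$

This inequality passes to the infimum. It then passes to $F$, as one sees by translating all the points of a convex combination by $\pm h$. For a subgradient $s$ of $F$ at $x$, it follows that

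$$0\le F(x+h)-F(x)-s^Th\le6M\|h\|\omega_*(\|h\|).$$

Thus $F$ is differentiable. For $\|h'\|=\|h\|$, convexity gives

$$(\nabla F(x+h)-\nabla F(x))^Th'\le F(x+h+h')-F(x)-\nabla F(x)^T(h+h')\le24M\|h\|\omega_*(\|h\|).$$

So $\nabla F$ has modulus $24M\omega_*$.

*Step 3: the line search.* Define

$$f(x)=F(x)+\frac\mu2\|x\|^2+M'\Phi(\max\{\xi,0\}).$$

This function is uniformly convex, and its gradient has modulus $C\omega_*$ on each bounded set. Since $\xi_k<0$, we have $f(x_k)=f_k$ and $\nabla f(x_k)=g_k$. Every prescribed step satisfies (1.4), because $\hat\varphi_k>\delta\varphi_k$. In particular, $\alpha_0=1$ is accepted.

For $k\ge1$, the first coordinate of $x_k+\rho^{-1}\ell_ku_k$ is

$$\xi_{k+1}+(\rho^{-1}-1)q^k\cos\vartheta_k\ge-2q^{k+1}+4q^{k+1}\ge q^{k+1}.$$

By the convexity of $F+\frac\mu2\|\cdot\|^2$,

$$f(x_k+\rho^{-1}\ell_ku_k)\ge f_k-\frac{\varphi_kq^k}\rho+M'\Phi(q^{k+1})\ge f_k+q^k\Big(\frac{cM'}{\sqrt k}-\frac Ck\Big)>f_k$$

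for all $k\ge1$, if $M'$ is large. This trial step is rejected, and by convexity so is every longer one. Backtracking therefore returns exactly $\alpha_k$. By induction, both methods generate $\{x_k\}$, and $g(0)=\lim g_k=(0,1)$. □

### 4.2 A counterexample for general functions

**Theorem 4.2.** *Let $\omega$ be any modulus with $\int_0^1dr/\omega(r)^2<\infty$. There are a function $f$ on $\mathbb R^2$ and a point $x_0$, satisfying Assumption 3.1 with this $\omega$, such that the modified HS and HS+ methods with the Armijo line search generate the same sequence, and*

$$x_k\to0,\qquad g(0)=(0,1).$$

*Proof.* *Step 1: the sequence.* Choose $\ell_1\in(0,1]$ with $\omega(\ell_1)\le\bar w$, and put

$$w_k=\omega(\ell_k),\qquad\ell_{k+1}=\Big(1-\frac{c_1}3w_k^2\Big)\ell_k .$$

Then $w_{k+1}/w_k\ge\ell_{k+1}/\ell_k\ge3/4$, and

$$\sum_{k\ge1}\ell_k=\frac3{c_1}\sum_{k\ge1}\frac{\ell_k-\ell_{k+1}}{\omega(\ell_k)^2}\le\frac3{c_1}\int_0^{\ell_1}\frac{dr}{\omega(r)^2}<\infty .$$

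So Lemma 4.1 applies. By (ii) and Bernoulli's inequality, $\varphi_k/\ell_k^3$ is nonincreasing for $k\ge1$. Also $w_k\ge w_1\ell_k/\ell_1$. Given $\varepsilon\in(0,1)$, we can therefore choose $\bar\varphi$ so that

$$\varphi_k\le\varepsilon\,\ell_kw_k^2,\qquad k\ge1. \tag{4.3}$$

The constants $C$ in Steps 2 and 3 do not depend on $\varepsilon$.

*Step 2: the function.* For $k\ge1$ let

$$I_k=[\xi_k,\xi_{k+1}],\qquad h_k=\frac{\delta\varphi_k+\varphi_k^2}{\cos\vartheta_k}.$$

Let $E$ and $\Gamma$ be the continuous functions on $\mathbb R$ that vanish on $[0,\infty)$ and have slopes $-h_k$ and $\tan\vartheta_k$, respectively, on $I_k$. To the left of $\xi_1$ they keep their slopes on $I_1$. Then $E$ is convex, $\Gamma$ is concave, and $\Gamma(\xi_k)=\zeta_k$ for $k\ge1$. Put $P=E-\Gamma$. On $I_k$ we have $|\Gamma'|\le|P'|\le3\varphi_k$.

Fix a smooth function $\chi:\mathbb R\to[0,1]$ that equals $1$ near $0$ and is supported in $[-\frac14,\frac14]$. Put $\chi_j(\xi)=\chi((\xi-\xi_j)/\ell_j)$. Since $\xi_{j+1}-\xi_j>\ell_j/2$ and $\ell_j$ decreases, these functions have disjoint supports. Define

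$$A(\xi)=\sum_{j\ge1}\chi_j(\xi)\big[P(\xi_j)+g_{j,1}(\xi-\xi_j)-P(\xi)\big],$$

$$V(x)=\sum_{j\ge1}(g_{j,2}-1)\,\chi_j(\xi)\,\chi\Big(\frac{\zeta-\zeta_j}{\ell_j}\Big)(\zeta-\zeta_j),$$

$$W(\xi)=\frac{(\xi-\xi_j)^2(\xi_{j+1}-\xi)^2}{(\xi_{j+1}-\xi_j)^2}\ \text{ on }I_j,\qquad W=0\ \text{ elsewhere},$$

and

$$\tilde f(x)=\zeta+P(\xi)+A(\xi)+V(x)+W(\xi).$$

Then $\tilde f(x_k)=E(\xi_k)$ and $\nabla\tilde f(x_k)=g_k$ for $k\ge1$.

The function $P+A$ is affine near each $\xi_j$, so it is smooth on $(-\infty,0)$. On the support of $\chi_j$, the slopes of $P$ are at most $6\varphi_j$ in size by (ii). There the second derivative of $P+A$ is bounded by $C\varphi_j/\ell_j\le C$, and off these supports it vanishes. Also, $P+A$ and its derivative tend to $0$ as $\xi\uparrow0$. Hence $P+A$ has a Lipschitz derivative on $\mathbb R$. The same is true of $W$.

By (iii) and (4.3), $|g_{j,2}-1|\le3w_j<1$. The $j$th term $V_j$ of $V$ thus satisfies $\|\nabla V_j\|\le Cw_j$ and $\|\nabla^2V_j\|\le Cw_j/\ell_j$. Consequently,

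$$\|\nabla V_j(x)-\nabla V_j(x')\|\le C\omega(\ell_j)\min\{1,\|x-x'\|/\ell_j\}\le C\omega(\|x-x'\|).$$

The supports are disjoint and $w_j\to0$, so $V$ is $C^1$ and $\nabla V$ has modulus $C\omega$. Since $r\le C\omega(r)$ on bounded intervals, $\nabla\tilde f$ has a multiple of $\omega$ as a modulus on each bounded set. It is also bounded.

*Step 3: the line search for $k\ge1$.* The prescribed step satisfies (1.4), because

$$\tilde f(x_k)-\tilde f(x_{k+1})=(\delta\varphi_k+\varphi_k^2)\ell_k .$$

Now let $x=(\xi,\zeta)=x_k+ru_k$ with any $r\ge\ell_k/\rho$. Put $H=\zeta-\Gamma(\xi)$, which is nonnegative since $\Gamma$ is concave. Then

$$\tilde f(x)=E(\xi)+H+A(\xi)+V(x)+W(\xi).$$

We have $\xi-\xi_{k+1}\ge(1-\rho)r\cos\vartheta_k$ and $(h_k-h_{k+1})\cos\vartheta_k\ge\delta c_1w_k^2\varphi_k$. By the convexity of $E$,

$$\begin{aligned}E(\xi)-E(\xi_k)&\ge-h_k(\xi-\xi_k)+(h_k-h_{k+1})(\xi-\xi_{k+1})\\&\ge-(\delta\varphi_k+\varphi_k^2)r+\delta(1-\rho)c_1w_k^2\varphi_kr.\end{aligned} \tag{4.4}$$

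If $\xi$ lies in the support of no $\chi_j$, then $H+A+V+W\ge0$. Otherwise $\xi$ lies in the support of one $\chi_j$, and $j>k$. With $t=|\xi-\xi_j|$, we have

$$|A|\le C\varphi_jt,\qquad|V|\le|\zeta-\zeta_j|\le H+C\varphi_jt,\qquad W\ge t^2/4 .$$

Minimizing over $t$ shows that $H+A+V+W\ge-C\varphi_k^2$ in either case. Together with (4.4) and $r\ge\ell_k$, this gives

$$\tilde f(x)-\tilde f(x_k)+\delta\varphi_kr\ge\varphi_kr\Big(\delta(1-\rho)c_1w_k^2-\varphi_k-\frac{C\varphi_k}{\ell_k}\Big).$$

By (4.3), the right side is positive for all $k\ge1$ if $\varepsilon$ is small. So every longer trial step is rejected.

*Step 4: the level set and the first step.* Add $\max\{0,\|x\|-R\}^2$ to $\tilde f$, where $R>\sup_k\|x_k\|$. This makes all level sets bounded. It changes no data at the iterates and preserves all rejections.

Finally, add a smooth function supported in a small disc about $x_0$ contained in $\{\xi<\xi_1\}$. Choose it so that the resulting function $f$ satisfies $\nabla f(x_0)=g_0$ and $f(x_0)=f(x_1)+\varphi_0\ell_0$. Then $\alpha_0=1$ is accepted. The later line searches take place in $\{\xi\ge\xi_1\}$ and are unaffected. Hence both methods generate $\{x_k\}$, and $g(0)=\lim g_k=(0,1)$. □

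Both examples extend to $n>2$ by adding the squares of the extra variables. They have $d_k^Ty_k>0$ and $\beta_k>0$ throughout. So no restart occurs, and the truncation used by Hager and Zhang [7] is inactive as well.

Combining the examples with Theorems 3.1 and 3.2 gives the thresholds.

**Corollary 4.1.** *Let $n\ge2$ and let the Armijo line search be used. Call a method convergent on a class of functions if $\liminf\|g_k\|=0$ for every $f$ in the class and every $x_0$ for which Assumption 3.1 holds with the given $\omega$.*

*(a) Let $\omega(r)=(\log\frac1r)^{-a}$ near $0$, with $a>0$. Each of the two methods is convergent on convex functions if and only if $a>1/2$. The same holds for uniformly convex functions.*

*(b) Let $\omega(r)=r^\nu$, with $0<\nu\le1$. The modified HS+ method is convergent on general functions if and only if $\nu\ge1/2$.*

*(c) Let $\omega$ satisfy (3.10). The modified HS+ method is convergent on general functions if and only if (3.11) holds. For $\omega(r)=\sqrt r\,(\log\frac1r)^a$ near $0$, with $a\ge0$, this means $a\le1/2$.*

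*Proof.* In (a), condition (3.7) holds for $a>1/2$, while $\omega_*\le C\omega$ for $a\le1/2$. Part (c) combines Theorems 3.2 and 4.2. In (b), use Theorem 4.2 for $\nu<1/2$, and Theorem 3.2 with the modulus $\sqrt r$ for $\nu\ge1/2$. □

## 5. Conclusion

Under a bounded level set, the convergence theorems of [4] extend in several directions. Uniform convexity can be replaced by convexity, the truncated method can use the Armijo line search, and the gradient need not be Lipschitz.

With the Armijo line search, the last extension has a definite limit. The critical Hölder exponent for general functions is $1/2$, and the truncated method converges at that exponent. The critical logarithmic exponent for convex functions is also $1/2$, and at that exponent both methods can fail, even under uniform convexity. Neither limit is present with the Wolfe line search.

For convex functions we have proved sharpness on the scale $(\log\frac1r)^{-a}$. Whether (3.7) is necessary for every modulus is not decided here.
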